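\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\R{\mathbb{R}}
\def\F{\mathcal{F}}
\def\N{\mathcal{N}}
\def\M{\mathcal{M}}
\def\C{\mathcal{C}}
\def\Q{\mathcal{Q}}
\def\A{\mathcal{A}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The scenario complexity of inexact progressive hedging for stochastic variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the linear rate of the Inexact Progressive Hedging Algorithm of Buscaglia, Lotito and Parente depends on the scenario tree and on its parameter $r$. Consider a strongly monotone Lipschitz multistage problem with $S$ equiprobable scenarios and linear constraints with random right-hand sides. Near the solution set, halving the error takes of the order of $r+S/r$ iterations in the worst case, however the subproblems are solved within the tolerance. The best order is therefore $\sqrt S$, while estimates of the contraction of a single step cannot give less than $S$. This order is reached with one projection per scenario and iteration, and exact steps with varying $r$ do not improve it. In two-stage Nash games with several plants per company, strong monotonicity fails and the best order for fixed $r$ is $S$.
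\end{abstract}

\section{Introduction}

Stochastic variational inequalities (SVI), as formulated in \cite{RW17}, model optimization and equilibrium problems in which decisions alternate with observations. The \textit{progressive hedging algorithm} (PHA) of \cite{RW91,RS19} splits them into one subproblem per scenario, regularized by a parameter $r>0$. Buscaglia, Lotito and Parente \cite{BLP} gave an inexact version (IPHA) that accepts approximate solutions under the relative error test of \cite{SS01}. They proved linear convergence under an outer Lipschitz condition, which holds for affine problems with polyhedral constraints.

Linear convergence has since been established for variable metrics, lagged tolerances and nonsymmetric proximal terms \cite{Roc23,ZYS,BLP26}. These results rest on an error bound whose modulus is not estimated in terms of the scenario tree. For exact averaged iterations, such a bound is equivalent to a contraction of the distance to the solutions at every step \cite{TPVZ}. Explicit rates and optimal parameters are known when one of the split operators is Lipschitz continuous \cite{MOT,GB}, but this excludes scenario constraints. For primal-dual methods in linear programming, restarts improve on the one-step rate \cite{AHLL}, at the price of changing the algorithm. In practice, $r$ is selected heuristically \cite{WW}.

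Decomposition is meant for large trees, and the first experiment in \cite{BLP} counts iterations as the number of scenarios grows. Here we ask how fast this count can grow, and whether the accuracy of the subproblems matters.

For a strongly monotone problem, we show that the number of iterations that halve the error is governed by $r+H^2/r$, where $H$ is a Hoffman constant of the set of multipliers. The upper and lower bounds (Theorems \ref{upper} and \ref{lower}) apply to each individual problem and to every admissible choice of errors, and the operator need not be affine or a gradient. We then prove that $H^2$ grows at most linearly with the number $S$ of equiprobable scenarios, for any fixed number of stages. This gives the sharp order $r+S/r$. Thus the unmodified algorithm reaches the order $\sqrt S$, although for every $r$ a single step may reduce the squared error by no more than the fraction $1/S$. We also find the sharp order for the games of \cite{BLP}, and a limit on the gain from varying $r$, a possibility raised at the end of that paper.

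\section{Preliminaries}

We use the $N$-stage model of \cite{RW17,BLP}. The scenarios $\xi=(\xi_1,\dots,\xi_N)$ form a finite set $\Xi$ with probabilities $p(\xi)>0$. We put
$$S=1/\min_{\xi}p(\xi),$$
which is the number of scenarios when they are equiprobable. The space $\mathcal L_n$ of functions $\Xi\to\R^n=\R^{n_1}\times\dots\times\R^{n_N}$ has the inner product $\langle x,w\rangle=\sum_\xi p(\xi)\langle x(\xi),w(\xi)\rangle$. The subspace $\N$ consists of the functions whose $l$th block depends only on $\xi_1,\dots,\xi_{l-1}$, for every $l$, and $\M=\N^\perp$.

Given polyhedra $C(\xi)$ and continuous monotone maps $F(\cdot,\xi)$, let $\C=\prod_\xi C(\xi)$ and $\F(x)(\xi)=F(x(\xi),\xi)$. A \textit{solution} of the SVI is a pair $(x,w)\in\N\times\M$ with $-w\in(\F+N_\C)(x)$. We always assume that one exists.

Fix $\sigma,\theta\in(0,1)$. From $(x_k,w_k)\in\N\times\M$ and $z_k=x_k-w_k/r$, the IPHA finds $y_k,g_k$ with $rg_k\in(\F+N_\C)(y_k)$ such that
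$$v_k=P_\N g_k+P_\M y_k,\qquad u_k=z_k-P_\N y_k-P_\M g_k$$
satisfy
\begin{equation}\label{tol}
\|v_k-u_k\|^2\le\sigma^2\big(\|v_k\|^2+\|u_k\|^2\big).
\end{equation}
It then picks $\tau_k\in[1-\theta,1+\theta]$ and sets $z_{k+1}=z_k-t_kv_k$ with $t_k=\tau_k\langle v_k,u_k\rangle/\|v_k\|^2$. Equivalently,
\begin{equation}\label{update}
x_{k+1}=x_k-t_kP_\N g_k,\qquad w_{k+1}=w_k+t_krP_\M y_k .
\end{equation}
This is \cite[Algorithm 1]{BLP}, with $y_k=\hat w^k$ and $g_k=z_k-\hat x^k$. The PHA is the case $y_k+g_k=z_k$, $\tau_k=1$. If one of $u_k,v_k$ vanishes, so does the other and $(x_k,w_k)$ is a solution. In that case we repeat the step forever with $t_k=1$.

A \textit{run} is any sequence generated in this way. We measure its error in the norm used in \cite{BLP},
$$d_k=\min\{\|z_k-(x-w/r)\| : (x,w)\text{ is a solution}\}.$$
Its \textit{halving time} is the first $k$ with $d_k\le d_0/2$. The letter $c$ denotes positive constants that depend only on $\sigma$ and $\theta$, and $c_0=(1-\theta)(1-\sigma^2)/2$. We need the basic estimate of \cite{SS01} for a reference point that may not be a solution.

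\begin{proposition}
In every run, $c_0\le t_k\le 2/c_0$. For $(\tilde x,\tilde w)\in\N\times\M$ and $\tilde z=\tilde x-\tilde w/r$,
\begin{equation}\label{fejer}
\|z_k-\tilde z\|^2-\|z_{k+1}-\tilde z\|^2\ge 2t_k\langle g_k+\tilde w/r,y_k-\tilde x\rangle+c_0t_k\big(\|v_k\|^2+\|u_k\|^2\big).
\end{equation}
In particular, $d_k$ is nonincreasing.
\end{proposition}

\begin{proof}
Condition \eqref{tol} reads $2\langle v_k,u_k\rangle\ge(1-\sigma^2)(\|v_k\|^2+\|u_k\|^2)$. It implies $\|u_k\|\le2\|v_k\|/(1-\sigma^2)$, and the bounds on $t_k$ follow. The left side of \eqref{fejer} equals
$$2t_k\langle v_k,z_k-u_k-\tilde z\rangle+(2-\tau_k)t_k\langle v_k,u_k\rangle.$$
By orthogonality, the first inner product is $\langle g_k+\tilde w/r,y_k-\tilde x\rangle$. It is nonnegative when $(\tilde x,\tilde w)$ is a solution.
\end{proof}

For a finite set $\A$ of unit vectors, an \textit{$\A$-polyhedron} is a set defined by inequalities $\pm\langle a,\cdot\rangle\le b$ with $a\in\A$. This class is closed under translation, change of sign, finite intersection and passage to a face. By Hoffman's theorem \cite{Hof}, the distance from a point to a nonempty $\A$-polyhedron is at most the largest violation of its inequalities times a constant that depends only on $\A$.

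\section{Sharp rates for Inexact Progressive Hedging}

Unless stated otherwise, we assume that there are $0<\mu\le\beta$ such that, for all $x,x'$,
\begin{equation}\label{sm}
\langle\F(x)-\F(x'),x-x'\rangle\ge\max\big\{\mu\|x-x'\|^2,\ \beta^{-1}\|\F(x)-\F(x')\|^2\big\}.
\end{equation}
If the maps $F(\cdot,\xi)$ are $\mu$-strongly monotone and $L$-Lipschitz, this holds with $\beta=L^2/\mu$, and with $\beta=L$ if they are also gradients. The solution set is then of the form $\{x^*\}\times W^*$, where
$$W^*=-(G\cap\M),\qquad G=\F(x^*)+N_\C(x^*).$$
We assume neither uniqueness of the multiplier nor strict complementarity. Let $H\ge0$ be the least constant such that
\begin{equation}\label{H}
\dist(-P_\M g,W^*)\le H\|P_\N g\|\qquad\text{for all }g\in G.
\end{equation}
It is finite by Hoffman's theorem and does not depend on $r$.

Let $\Delta\in(0,\infty]$ be the radius of the largest ball around $x^*$ in which $\C$ agrees with $x^*+T_\C(x^*)$, where $T_\C$ is the tangent cone. Testing a vector $\nu\in N_\C(y)$ against the points of $\C$ in this ball gives
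\begin{equation}\label{Delta}
\dist(\nu,N_\C(x^*))\le\langle\nu,y-x^*\rangle/\Delta .
\end{equation}

\begin{theorem}\label{upper}
Let
$$K=\frac r\mu+\frac{(1+H^2)\beta}{r}.$$
Every run satisfies
\begin{equation}\label{main}
d_k\le c\left(\sqrt{\frac Kk}+\frac{(1+H)d_0}{k\Delta}\right)d_0,\qquad k\ge1.
\end{equation}
If $d_0\le\Delta$, its halving time is at most $cK$. From any starting point, and for $0<\epsilon<d_0$, it reaches $d_k\le\epsilon$ within
$$c\big(K\lceil\log_2(d_0/\epsilon)\rceil+(1+H)d_0/\Delta\big)$$
iterations.
\end{theorem}

Strong monotonicity controls only the primal error. To control the multipliers, we apply \eqref{H} to a moving average of the $g_k$, whose component in $\N$ is small. The difficulty is to show that $w_k$ does not oscillate around the averaged multiplier. For this we compare normal vectors at different times, in the manner of Zames and Falb \cite{ZF} (see \cite{LRP} for their use in optimization).

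\begin{proof}
Dividing $\F$ and the multipliers by $r$, we may take $r=1$. This leaves $H$, $\Delta$ and $K$ unchanged. Let $(x^*,w^*)$ be the solution nearest to $(x_0,w_0)$. Replacing $\F$ by $\F(x^*+\cdot)+w^*$ and $\C$ by $\C-x^*$ translates the run and preserves $u_k,v_k$. So we may also assume that $x^*=w^*=0$ and $\|z_0\|=d_0$.

\smallskip
\textit{Interpolation.} Put $s_k=\sum_{j<k}t_j$. For $s\in[s_k,s_{k+1})$ define
$$y(s)=y_k,\quad g(s)=g_k,\quad z(s)=z_k-(s-s_k)v_k,\quad u(s)=u_k-(s-s_k)v_k,$$
and let $x=P_\N z$, $w=-P_\M z$. Then $\|z(s)\|\le d_0$ by convexity and, almost everywhere,
\begin{equation}\label{ode}
\dot x=-P_\N g,\qquad \dot w=P_\M y,\qquad x=P_\N(y+u),\qquad -P_\M g=w+P_\M u .
\end{equation}
Write $g=\phi+h$, where $\phi=\F(y)-\F(0)$ and $h=\F(0)+\nu$ with $\nu\in N_\C(y)$. Since $0\in\C$ and $-\F(0)\in N_\C(0)$, the functions $\langle\phi,y\rangle$, $\langle\F(0),y\rangle$ and $\langle\nu,y\rangle$ are all nonnegative.

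Let $\|\cdot\|_q$ be the norm of $L^q(0,\infty)$, and set $\Gamma=1+1/\mu$. Summing \eqref{fejer} with $\tilde z=0$ and using \eqref{sm} and \eqref{ode}, we get
\begin{equation}\label{energy}
\begin{gathered}
\int_0^\infty\langle h,y\rangle\le\frac{d_0^2}2,\qquad \|u\|_2+\|\dot z\|_2\le cd_0,\\
\|\phi\|_2\le\sqrt\beta\,d_0,\qquad \|y\|_2+\|x\|_2\le c\sqrt\Gamma\,d_0 .
\end{gathered}
\end{equation}

\smallskip
\textit{Averaging.} Let $a=\sqrt{\beta/\Gamma}$. From $\beta\ge\mu$ we have $a\Gamma=\sqrt{\beta\Gamma}\ge1$, hence $a\le a^2\Gamma=\beta$. For a function $f$ put
$$\bar f(s)=\int_0^sae^{-a(s-s')}f(s')\,ds'.$$
The kernel has integral at most one in each variable, so $\|\bar f\|_q\le\|f\|_q$ for $q=1,2$. Integration by parts in the first equation of \eqref{ode} gives $P_\N\bar g=-a(x-\bar x-e^{-as}x_0)$. Therefore
\begin{equation}\label{PNg}
\|P_\N\bar g\|_2\le2a\|x\|_2+\sqrt{a/2}\,d_0\le c\sqrt\beta\,d_0 .
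\end{equation}

\smallskip
\textit{The multiplier stays close to $m=-P_\M\bar g$.} Since $\nu(s')\in N_\C(y(s'))$ and $y(s)\in\C$,
$$\langle h(s'),y(s)\rangle\le\langle\F(0),y(s)\rangle+\langle\nu(s'),y(s')\rangle .$$
Both terms on the right are nonnegative. Integrating against the kernel over $0\le s'\le s\le T$ thus gives $\int_0^T\langle\bar h,y\rangle\le\int_0^T\langle h,y\rangle\le d_0^2/2$. Moreover,
$$-\langle m,\dot w\rangle=\langle P_\M\bar g,y\rangle=\langle\bar h+\bar\phi-P_\N\bar g,y\rangle.$$
By \eqref{energy} and \eqref{PNg}, it follows that
\begin{equation}\label{cross}
-\int_0^T\langle m,\dot w\rangle\le\tfrac12d_0^2+c\sqrt{\beta\Gamma}\,d_0^2\le ca\Gamma d_0^2 .
\end{equation}
On the other hand, $m(0)=0$ and $\dot m=a(w-m+P_\M u)$ by \eqref{ode}. Hence
\begin{align*}
\frac12\frac d{ds}\big(\|w-m\|^2-\|w\|^2\big)&=-\langle m,\dot w\rangle-a\|w-m\|^2-a\langle w-m,u\rangle\\
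&\le-\langle m,\dot w\rangle-\frac a2\|w-m\|^2+\frac a2\|u\|^2 .
\end{align*}
The integral of the left side over $[0,T]$ is at least $-d_0^2/2$. Using \eqref{cross}, \eqref{energy} and $a\Gamma\ge1$, and letting $T\to\infty$, we obtain
\begin{equation}\label{wm}
\|w-m\|_2\le c\sqrt\Gamma\,d_0 .
\end{equation}

\smallskip
\textit{The average $m$ is close to $W^*$.} Let $\eta(s)$ be the difference between $\nu(s)$ and its projection onto $N_\C(0)$. By \eqref{Delta} and \eqref{energy}, $\|\eta\|_1\le d_0^2/(2\Delta)$. The function $h-\eta$ takes values in the closed convex set $G$, which contains $0$. So does its average $\bar g-\bar\phi-\bar\eta$, and \eqref{H} yields, at every time,
$$\dist(m,W^*)\le H\|P_\N\bar g\|+(1+H)\big(\|\bar\phi\|+\|\bar\eta\|\big).$$

For $j<k$ and $s\in(s_j,s_{j+1})$ we now have $d_k\le d_j\le R(s)+(1+H)\|\bar\eta(s)\|$, where
$$R=\frac2{c_0}\|\dot z\|+\|x\|+\|w-m\|+H\|P_\N\bar g\|+(1+H)\|\bar\phi\| .$$
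Note that $K\ge2\sqrt{1+H^2}\ge\max\{2,1+H\}$. Thus \eqref{energy}, \eqref{PNg} and \eqref{wm} give $\|R\|_2\le c\sqrt Kd_0$. Integrating over $[0,s_k]$,
$$s_kd_k\le c\sqrt{s_kK}\,d_0+(1+H)d_0^2/(2\Delta).$$
Since $s_k\ge c_0k$, this proves \eqref{main}.

Finally, every tail of a run is a run. By \eqref{main}, a bound $d_j\le D$ improves to $D/2$ within $c(K+(1+H)D/\Delta)$ further iterations. The remaining claims follow by taking $D=d_0,d_0/2,\dots$
\end{proof}

Both terms $r$ and $H^2/r$ are present in the individual problem, up to the factor $\beta/\mu$. No choice of errors removes them.

\begin{theorem}\label{lower}
In each of the following cases there are starting points, arbitrarily close to the solution set, from which the stated bound holds for every run.
\begin{enumerate}
\item[(i)] If $H>0$, the halving time is at least $\mu H^2/(cr)$.
\item[(ii)] If $\langle\F(x^*),\tilde x-x^*\rangle=0$ for some $\tilde x\in\C\cap\N$ other than $x^*$, the halving time is at least $r/(c\beta)$.
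\end{enumerate}
\end{theorem}

The hypothesis in (ii) holds whenever $x^*$ is not a vertex of $\C\cap\N$.

\begin{proof}
Suppose that $-w_0$ belongs to the $\varepsilon$-enlargement \cite{BIS} of $\F+N_\C$ at $x_0$, that is,
\begin{equation}\label{enl}
\langle g+w_0,y-x_0\rangle\ge-\varepsilon\quad\text{whenever } g\in(\F+N_\C)(y).
\end{equation}
Then \eqref{fejer} with $\tilde z=z_0$ gives $\|z_k-z_0\|^2\le4k\varepsilon/(c_0r)$. Halving requires $\|z_k-z_0\|\ge d_0/2$, and therefore
\begin{equation}\label{lb}
k\ge\frac{c_0}{16}\,\frac{rd_0^2}{\varepsilon}.
\end{equation}

(i) Choose $\tilde g\in G$ with $\dist(-P_\M\tilde g,W^*)\ge\frac H2\|P_\N\tilde g\|>0$, and start from $x_0=x^*$, $w_0=-P_\M\tilde g$. As $g+w_0=(g-\tilde g)+P_\N\tilde g$, the left side of \eqref{enl} is at least
$$\mu\|y-x^*\|^2-\|P_\N\tilde g\|\,\|y-x^*\|.$$
So we may take $\varepsilon=\|P_\N\tilde g\|^2/(4\mu)$, and then $rd_0^2/\varepsilon\ge\mu H^2/r$. To make $d_0$ small, move $\tilde g$ toward $-w^*$, where $w^*$ is the projection of $w_0$ onto $W^*$. This scales $d_0$ and $\|P_\N\tilde g\|$ by the same factor.

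(ii) Start from $x_0\in(x^*,\tilde x]$ and $w_0\in W^*$. The vector $-\F(x^*)-w_0\in N_\C(x^*)$ is orthogonal to $x_0-x^*$, so it also belongs to $N_\C(x_0)$. With $\phi=\F(y)-\F(x^*)$, the left side of \eqref{enl} is then at least
$$\langle\phi,y-x_0\rangle\ge\|\phi\|^2/\beta-\|\phi\|d_0.$$
So we may take $\varepsilon=\beta d_0^2/4$.
\end{proof}

It remains to estimate $H$. Hoffman constants can grow exponentially with the size of a system, but the tree structure prevents this. The reason is that only finitely many constraint directions occur at each level, as in the finiteness theorems of stochastic integer programming \cite{AH}.

\begin{proposition}\label{tree}
There is $\chi\ge1$, depending only on $\A$ and $n_1,\dots,n_N$, such that for every scenario tree and every product $\Q=\prod_\xi Q(\xi)$ of $\A$-polyhedra that meets $\N$,
\begin{equation}\label{hoff}
\dist(x,\Q\cap\N)\le\chi\sqrt S\,\dist(x,\Q),\qquad x\in\N .
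\end{equation}
If the $C(\xi)$ are $\A$-polyhedra, then $H\le\chi\sqrt S$ at any solution, even without \eqref{sm}. For box constraints one can take $\chi=1$.
\end{proposition}

\begin{proof}
Let $\epsilon=\max_\xi\dist(x(\xi),Q(\xi))$, so that $\epsilon\le\sqrt S\dist(x,\Q)$. It suffices to find $\tilde x\in\Q\cap\N$ within $O(\epsilon)$ of $x$ in every scenario, with constants depending only on $\A$ and $n_1,\dots,n_N$.

A node of level $l$ is a class of scenarios sharing $\xi_1,\dots,\xi_{l-1}$. The scenarios themselves are the nodes of level $N+1$, and we set $n_{N+1}=0$. For a node $j$ of level $l$, let $x^j$ be the common value of the first $l$ blocks of $x$ on $j$. Let $\Pi$ delete the last block, and define
$$Q^\xi=Q(\xi),\qquad Q^j=\bigcap_{i\text{ child of }j}\Pi Q^i .$$
These sets are nonempty because $\Q$ meets $\N$. The normals produced by Fourier--Motzkin elimination do not depend on the right-hand sides, and intersections create no new normals. So the normals of all the sets $\Pi Q^i$ and $Q^j$ lie in finite sets that do not depend on the tree. By Hoffman's theorem,
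$$\dist(x^j,Q^j)\le O(1)\max_i\dist(x^j,\Pi Q^i)\le O(1)\max_i\dist(x^i,Q^i).$$
Backward induction gives $\dist(x^j,Q^j)=O(\epsilon)$ at every node.

At the root $j$, let $\tilde x^j$ be the projection of $x^j$ onto $Q^j$. Suppose next that $\tilde x^j\in Q^j$ has been chosen within $O(\epsilon)$ of $x^j$, and let $i$ be a child of $j$. The polyhedron $\{q\in Q^i:\Pi q=\tilde x^j\}$ is nonempty, its normals lie in a fixed finite set, and $x^i$ violates its inequalities by $O(\epsilon)$. It therefore contains a point $\tilde x^i$ within $O(\epsilon)$ of $x^i$. The points obtained at level $N+1$ define $\tilde x$, which proves \eqref{hoff}.

For boxes, the squared distances in \eqref{hoff} split over the coordinates. The distance to a nonempty intersection of intervals is the largest of the distances to them, so $\chi=1$ works.

Now let $g\in G$, and let $g'$ be its projection onto $G\cap\M$. Since $G$ is polyhedral, $g-g'\in N_G(g')+\N$. The cone $N_G(g')$ is a product of faces of the cones $T_{C(\xi)}(x^*(\xi))$. Hence $\Q=g-g'-N_G(g')$ is a product of $\A$-polyhedra that meets $\N$ and contains $g-g'$. By \eqref{hoff} at the origin, there is $x\in\Q\cap\N$ with $\|x\|\le\chi\sqrt S\|g-g'\|$. From $g-g'-x\in N_G(g')$ we get
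$$\|g-g'\|^2\le\langle x,g-g'\rangle=\langle x,P_\N g\rangle\le\chi\sqrt S\,\|g-g'\|\,\|P_\N g\| .$$
Since $\dist(-P_\M g,W^*)\le\|g-g'\|$, the bound on $H$ follows.
\end{proof}

\begin{corollary}\label{law}
If the $C(\xi)$ are $\A$-polyhedra, every run with $d_0\le\Delta$ has halving time at most
$$c\Big(\frac r\mu+\chi^2\,\frac{\beta S}r\Big).$$
For $r=\sqrt{\mu\beta S}$ this is at most $c\chi^2\sqrt{\beta S/\mu}$.

Conversely, for all $0<\mu\le\beta$ and integers $S\ge2$ there is a problem with $\chi=1$ and $\Delta=\infty$ with the following property. For each $r$, there is a starting point from which every run has halving time at least $c^{-1}(r/\mu+\beta S/r)$.
\end{corollary}

\begin{proof}
The first part follows from Theorem \ref{upper} and Proposition \ref{tree}. For the second, take $S$ equiprobable scenarios and a decision $x\in\R^2$ made before any observation. Single out a scenario $\xi'$, and let
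\begin{equation}\label{ex}
F(x,\xi)=\begin{pmatrix}\mu&0\\0&\beta\end{pmatrix}x,\qquad C(\xi')=\{x:\langle e_2,x\rangle\le0\},\qquad C(\xi)=\R^2\ \ (\xi\ne\xi').
\end{equation}
The only solution is $(0,0)$. At $(x_0,w_0)=(e_1,0)$, condition \eqref{enl} holds with $\varepsilon=\mu/4$, so $rd_0^2/\varepsilon=4r/\mu$.

Next let $\tilde g=\one_{\xi'}e_2$, for which $P_\N\tilde g=e_2/S$ and $\|P_\M\tilde g\|^2=(S-1)/S^2$. At $(x_0,w_0)=(0,-P_\M\tilde g)$, the left side of \eqref{enl} is at least $\langle\F(y)+e_2/S,y\rangle\ge-1/(4\beta S^2)$. This gives $rd_0^2/\varepsilon=4\beta(S-1)/r$. Apply \eqref{lb} with the larger of the two values.
\end{proof}

The order $\sqrt S$ cannot be obtained from an inequality $d_{k+1}\le\rho d_k$. Indeed, apply the PHA to \eqref{ex} from $(0,-P_\M\tilde g)$. Then $y_0(\xi')=0$, and $y_0(\xi)=-e_2/(S(r+\beta))$ in the other scenarios. Consequently,
$$d_0^2-d_1^2=2\langle g_0,y_0\rangle+\|y_0\|^2=\frac{r(r+2\beta)}{(r+\beta)^2}\,\frac{d_0^2}S\le\frac{d_0^2}S .$$
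By homogeneity, the same happens arbitrarily close to the solution. So $\rho^2\ge1-1/S$ for every $r$.

The games of \cite{BLP} are strongly monotone only in the total outputs. For such problems Proposition \ref{tree} gives a one-step estimate, whose order in $S$ turns out to be sharp.

\begin{theorem}\label{degen}
Let the $C(\xi)$ be $\A$-polyhedra, and let $B$ be the orthogonal projection of $\R^n$ onto the span of a subset of $\A$. Assume that $F(x,\xi)=F(Bx,\xi)$ and that \eqref{sm} holds with $\mu\|B(x-x')\|^2$ in place of $\mu\|x-x'\|^2$. Then every run satisfies, for all large $k$,
$$d_{k+1}^2\le\Big(1-\frac1{c'S\,(r/\mu+\beta/r)}\Big)d_k^2,$$
where $c'$ depends only on $\A,n_1,\dots,n_N,\sigma$ and $\theta$.
\end{theorem}

\begin{proof}
Again take $r=1$. The run converges to a solution $(x^*,w^*)$ by \cite[Corollary 4]{BLP}, and we define $G,W^*,H$ at $x^*$. Put $\phi_k=\F(y_k)-\F(x^*)$. By the modified \eqref{sm}, $Bx$ is constant on the solution set, and hence so is $\F(x)$. Thus \eqref{fejer}, applied at the solution nearest to $z_k$, gives
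\begin{equation}\label{drop}
\|u_k\|^2+\|v_k\|^2+\mu\|B(y_k-x^*)\|^2+\beta^{-1}\|\phi_k\|^2\le c\,(d_k^2-d_{k+1}^2).
\end{equation}
In particular, $y_k\to x^*$ and $g_k-\F(y_k)\to\nu^*:=-w^*-\F(x^*)$. A polyhedron has finitely many normal cones, all closed. Hence $\nu^*\in N_\C(y_k)\subset N_\C(x^*)$ for large $k$. Then $g_k-\phi_k\in G$, and \eqref{H} gives
$$\dist(-P_\M g_k,W^*)\le H\|v_k\|+(1+H)\|\phi_k\| .$$

Let $Q(\xi)$ consist of the points $q$ with $Bq=Bx^*(\xi)$ in the face of $C(\xi)$ exposed by $\nu^*(\xi)$. This is an $\A$-polyhedron containing $x^*(\xi)$. Since $y_k(\xi)$ lies in that face, Hoffman's theorem and \eqref{hoff} give
$$\dist(P_\N y_k,\Q\cap\N)\le c'\sqrt S\,\big(\|v_k\|+\|B(y_k-x^*)\|\big).$$
Every $(x,w)\in(\Q\cap\N)\times W^*$ is a solution. Indeed, $\F(x)=\F(x^*)$, and the vector $-w-\F(x^*)\in N_\C(x^*)$ is orthogonal to $x-x^*$, because it differs from $\nu^*$ by an element of $\M$. Therefore $d_k$ is at most $\|u_k\|$ plus the two distances just estimated. Using $H\le\chi\sqrt S$, $1/\mu+\beta\ge2$ and \eqref{drop}, and enlarging $c'$, we obtain $d_k^2\le c'S(1/\mu+\beta)(d_k^2-d_{k+1}^2)$.
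\end{proof}

\section{Implementation issues and examples}

For $L$-Lipschitz maps, one of the subproblem solvers in \cite{BLP} is the fixed-point algorithm (FPA). Started at $y^0=x_k$ and stopped after $l\ge1$ steps, it reads
\begin{equation}\label{fpa}
y^j=P_\C\Big(z_k-\frac{\F(y^{j-1})}r\Big),\qquad y_k=y^l,\qquad g_k=z_k-y^l+\frac{\F(y^l)-\F(y^{l-1})}r .
\end{equation}
It requires $r>L$, which is regarded there as a drawback. By Corollary \ref{law}, the best worst-case parameter for a large tree satisfies this condition anyway. Moreover, a single step is then enough. This last observation parallels the treatment of Tseng's method in \cite{SS99}; see also \cite{BA}.

\begin{proposition}
Let the maps $F(\cdot,\xi)$ be $\mu$-strongly monotone and $L$-Lipschitz, and let the $C(\xi)$ be $\A$-polyhedra. With $\sigma=1/2$ and $r=2L\sqrt S$, the choice $l=1$ in \eqref{fpa} satisfies \eqref{tol}. For $d_0\le\Delta$, the halving time is then at most $c\chi^2(L/\mu)\sqrt S$. No choice of $r$ and of the subproblem solver gives a smaller worst-case order than $(L/\mu)\sqrt S$.
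\end{proposition}

\begin{proof}
The projection in \eqref{fpa} ensures that $rg_k\in(\F+N_\C)(y_k)$. We have $v_k-u_k=(\F(y_k)-\F(x_k))/r$ and $\|y_k-x_k\|^2=\|P_\N u_k\|^2+\|P_\M v_k\|^2$. So \eqref{tol} holds whenever $r\ge L/\sigma$. The upper bound is Corollary \ref{law} with $\beta=L^2/\mu$.

For the lower bound, use the constraints of \eqref{ex} in $\R^3$ and
$$F(x,\xi)=\mu x+\omega(e_3e_2^\top-e_2e_3^\top)x,\qquad \omega=\sqrt{L^2-\mu^2}.$$
The starting point $(e_1,0)$ again gives $rd_0^2/\varepsilon=4r/\mu$. At $(\lambda e_3,-P_\M\tilde g)$, with $\tilde g=\one_{\xi'}e_2$ and $\lambda=\omega/(SL^2)$, the left side of \eqref{enl} is at least
$$\langle\F(y)+e_2/S,\,y-\lambda e_3\rangle\ge-\frac{\lambda^2\mu^2+(1/S-\lambda\omega)^2}{4\mu}=-\frac\mu{4S^2L^2}.$$
This gives $rd_0^2/\varepsilon\ge4(S-1)L^2/(\mu r)$. The larger of the two values is at least $4(L/\mu)\sqrt{S-1}$, and \eqref{lb} applies.
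\end{proof}

\subsection{Application example}

In the two-stage game of \cite[Section 4.1]{BLP}, company $i\in\{1,2\}$ owns $m_i$ plants. Its plant $j$ produces $x^l_{ij}\ge0$ at stage $l$, subject to $x^1_{ij}+x^2_{ij}\le\ell_{ij}(\xi)$. With $X_i^l=\sum_jx^l_{ij}$, the operator is
$$F^l_{ij}=c^l_{ij}-\alpha^la^l+\alpha^l\big(X^l_1+X^l_2+X^l_i\big).$$
The second-stage data and decisions depend on $\xi$. We take $S\ge2$ equiprobable scenarios, positive capacities and slopes $\alpha^l\in[\alpha_-,\alpha_+]$, with $\alpha_->0$.

The matrix of $F$ is symmetric, and its kernel consists of the vectors with zero totals $X_i^l$. Its other eigenvalues lie between $\mu=\alpha_-\min_im_i$ and $\beta=3\alpha_+\max_im_i$. Thus Theorem \ref{degen} always applies, and \eqref{sm} holds when $m_1=m_2=1$. The constant $H$ has only two regimes.

\begin{proposition}
If $0<x^{*1}_{ij}<\min_\xi\ell_{ij}(\xi)$ for all plants, then $H\le1$. Otherwise, $H\ge\sqrt{S-1}$.
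\end{proposition}

\begin{proof}
Fix $w^*\in W^*$. In the first case, each plant has at most one active constraint in each scenario, with normal $(1,1)$ or $(0,-1)$. For $g\in G$, the vector $g+w^*$ is a difference of two normals. So its first-stage part is no larger in norm than its second-stage part. The latter is kept by $P_\N$ and annihilated by $P_\M$. Hence $\|P_\M g+w^*\|\le\|P_\N g\|$.

In the second case there are a scenario $\xi'$ and a first-stage coordinate vector $e$ such that $\nu=\pm\one_{\xi'}e\in N_\C(x^*)$ for one choice of sign. The set $W^*$ is bounded, because $\N$ meets the interior of $\C$. Put $g=-w^*+\lambda\nu$ in \eqref{H} and let $\lambda\to\infty$. This gives $H\ge\|P_\M\nu\|/\|P_\N\nu\|=\sqrt{S-1}$.
\end{proof}

Suppose that each company has one plant and that $r$ is fixed. By Theorems \ref{upper} and \ref{lower}, the worst local halving time is bounded independently of $S$ in the first regime, and has order $S$ in the second. Tuning $r$ reduces the latter to $O(\sqrt S)$. With a second plant, tuning may have no effect at all.

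\begin{proposition}
For each $S\ge2$ there is a game with $m_1=2$, $m_2=1$ and unit slopes with the following property. For every $r>0$, there are starting points with arbitrarily small $d_0>0$ from which the PHA satisfies $d_k^2=(1-1/S)^kd_0^2$ for all $k$.
\end{proposition}

\begin{proof}
Take $a^1=6$, $c^1_{11}=c^1_{12}=1$, $c^1_{21}=5$, $a^2=1$ and all $c^2_{ij}=2$. All capacities equal $2$, except that $\ell_{11}(\xi')=\ell_{12}(\xi')=1$ in one scenario. Let $x^{*1}_{1j}=1$ and $w^{*1}_{1j}=1-S\one_{\xi'}$ for $j=1,2$, with all other components zero.

The vector $-\F(x^*)-w^*$ has components $(S\one_{\xi'},-1)$ for each plant of the first company and $(-1,-1)$ for the remaining plant. So $(x^*,w^*)$ is a solution. All solutions have the same totals, which here determine $x^*$. The components $w^{*1}_{1j}$ are also unique, since they must equal $1$ outside $\xi'$ and have mean zero.

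Let $e=(e^1_{11}-e^1_{12})/\sqrt2$, a direction along which $F$ is constant, and suppose that
$$x_k=x^*+a_ke,\qquad w_k=w^*+rb_k(1-S\one_{\xi'})e .$$
By the uniqueness just noted, $d_k^2=a_k^2+(S-1)b_k^2$. In scenario $\xi'$, the vector $(S,-1)$ is interior to the normal cone, which is generated by $(1,1)$ and $(0,-1)$. So, for small $d_k$, the subproblems are solved by $y_k=x^*+(a_k-b_k)(1-\one_{\xi'})e$. The next iterate has the same form, with
$$a_{k+1}=(1-1/S)(a_k-b_k),\qquad b_{k+1}=b_k+(a_k-b_k)/S .$$
Expanding the squares gives $d_{k+1}^2=(1-1/S)d_k^2$, and the claim follows by induction.
\end{proof}

\subsection{Varying the parameter}

We now allow arbitrary values $r=r_k>0$ and $t_k\in\R$ in \eqref{update}, with $z_k=x_k-w_k/r_k$. At each iteration the subproblems are solved either exactly or by \eqref{fpa} with any number $l_k$ of steps. Condition \eqref{tol} is not required, and all choices may use full knowledge of the problem. Our argument adapts the degree bound for polynomials that approximate the OR function \cite{NS}, with interpolation nodes similar to those of \cite{Spa}.

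\begin{proposition}\label{var}
For each $S\ge2$ there is a problem with $S$ equiprobable scenarios, box constraints and $F(x,\xi)=x-b$, such that every iteration of this kind started at $(b,0)$ satisfies
$$\|x_k-x^*\|>\|x_0-x^*\|/12\qquad\text{for all }k\le\sqrt{S-1}.$$
\end{proposition}

\begin{proof}
Let $m=\lfloor\sqrt{S-1}\rfloor$. The decision is made before any observation and has coordinates $i=0,\dots,m$. Coordinate $i$ is fixed at zero in $s_i=1+i^2$ scenarios and is free in the others. Thus $x^*=0$.

Fix a sequence of choices. We claim that there are polynomials $X_k,W_k,V_k$ of degree at most $k$, with $X_k(0)=1$ and $W_k(0)=0$, that describe the iterates as follows. Coordinate $i$ of $x_k$ is $b_iX_k(s_i)$. Coordinate $i$ of $w_k$ is $b_iW_k(s_i)$ where that coordinate is free, and $b_iV_k(s_i)$ where it is fixed.

This is clear for $k=0$. Suppose that it holds for $k$. Where coordinate $i$ is free, $y_k$ and $g_k$ have the values $b_iY(s_i)$ and $b_i(Y(s_i)-1)/r_k$. Here $Y=(r_kX_k-W_k+1)/(r_k+1)$ for an exact step. For the FPA, $Y$ results from iterating $Y\mapsto X_k-(W_k+Y-1)/r_k$ from $X_k$. In both cases $\deg Y\le k$ and $Y(0)=1$.

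Where the coordinate is fixed, the values are $0$ and $b_iU(s_i)$. Here $U=X_k-V_k/r_k$, with an additional term $-X_k/r_k$ if a single FPA step is made. Writing $q(s)=s/S$, the update \eqref{update} becomes
\begin{gather*}
X_{k+1}=X_k-t_k\big((1-q)(Y-1)/r_k+qU\big),\\
W_{k+1}=W_k+t_kr_kqY,\qquad V_{k+1}=V_k-t_kr_k(1-q)Y,
\end{gather*}
which proves the claim.

For $k\le m$, Lagrange interpolation gives $1=X_k(0)=\sum_i\lambda_iX_k(s_i)$, where $\lambda_i=\prod_{j\ne i}s_j/(s_j-s_i)$. We have $\lambda_0=\prod_{j=1}^m(1+j^{-2})\le(\sinh\pi)/\pi$. For $i\ge1$,
$$\prod_{j\ne i}|j^2-i^2|=\tfrac12(m-i)!\,(m+i)!\ge\tfrac12(m!)^2,$$
so $|\lambda_i|\le2\lambda_0/(1+i^2)$. Hence $\sum_i|\lambda_i|\le\lambda_0\pi\coth\pi\le\cosh\pi<12$.

Take $b_i=|\lambda_i|^{1/2}$, which does not depend on the choices. The Cauchy--Schwarz inequality gives $1\le\|b\|\,\|x_k\|$, and so $\|x_k\|/\|b\|\ge\|b\|^{-2}>1/12$.
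\end{proof}

This problem has $\chi=1$, $\Delta=\infty$ and a multiplier of norm at most $\sqrt S\|b\|$. For the constant choice $r=\sqrt S$ we thus have $d_0\le\sqrt2\|b\|$, and every run of the IPHA divides the primal error by $12$ within $c\sqrt S$ iterations. So the bound is attained up to a constant.

\section{Conclusions and future work}

For strongly monotone Lipschitz SVIs with fixed constraint directions, the worst local halving time of the IPHA has order $r/\mu+\beta S/r$. The accuracy of the subproblems changes it only by a constant factor. The best order in $S$ is $\sqrt S$, and it needs one projection per scenario and iteration. For the games with several plants, the best order for fixed $r$ is $S$.

Some questions remain open. The additive term $(1+H)d_0/\Delta$ in the global bound depends on the slacks at the solution and may dominate at moderate accuracy; we have not shown that it is sharp. We have not optimized the dependence of $\chi$ on the number of stages. Finally, Proposition \ref{var} uses about $\sqrt S$ variables and a scalar parameter. It leaves room for faster adaptive rules in fixed dimension, or with metrics that distinguish among variables or scenarios.

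\begin{thebibliography}{99}

\bibitem{AHLL} D. Applegate, O. Hinder, H. Lu, M. Lubin, Faster first-order primal-dual methods for linear programming using restarts and sharpness, Math. Program. 201 (2023).

\bibitem{AH} M. Aschenbrenner, R. Hemmecke, Finiteness theorems in stochastic integer programming, Found. Comput. Math. 7 (2007).

\bibitem{BA} L. M. Brice\~no-Arias, Forward--partial inverse--forward splitting for solving monotone inclusions, J. Optim. Theory Appl. 166 (2015).

\bibitem{BIS} R. S. Burachik, A. N. Iusem, B. F. Svaiter, Enlargement of monotone operators with applications to variational inequalities, Set-Valued Anal. 5 (1997).

\bibitem{BLP} E. L. Buscaglia, P. A. Lotito, L. A. Parente, An inexact algorithm for stochastic variational inequalities, arXiv:2301.10214 (2023).

\bibitem{BLP26} E. L. Buscaglia, P. A. Lotito, L. A. Parente, An asymmetric inexact progressive decoupling algorithm for linkage monotone inclusions with applications to stochastic variational inequalities, arXiv:2611.41470 (2026).

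\bibitem{GB} P. Giselsson, S. Boyd, Linear convergence and metric selection for Douglas--Rachford splitting and ADMM, IEEE Trans. Automat. Control 62 (2017).

\bibitem{Hof} A. J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Nat. Bur. Standards 49 (1952).

\bibitem{LRP} L. Lessard, B. Recht, A. Packard, Analysis and design of optimization algorithms via integral quadratic constraints, SIAM J. Optim. 26 (2016).

\bibitem{MOT} P. Mahey, S. Oualibouch, Pham Dinh Tao, Proximal decomposition on the graph of a maximal monotone operator, SIAM J. Optim. 5 (1995).

\bibitem{NS} N. Nisan, M. Szegedy, On the degree of Boolean functions as real polynomials, Comput. Complexity 4 (1994).

\bibitem{Roc23} R. T. Rockafellar, Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm, Comput. Optim. Appl. 86 (2023).

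\bibitem{RS19} R. T. Rockafellar, J. Sun, Solving monotone stochastic variational inequalities and complementarity problems by progressive hedging, Math. Program. 174 (2019).

\bibitem{RW91} R. T. Rockafellar, R. J-B Wets, Scenarios and policy aggregation in optimization under uncertainty, Math. Oper. Res. 16 (1991).

\bibitem{RW17} R. T. Rockafellar, R. J-B Wets, Stochastic variational inequalities: single-stage to multistage, Math. Program. 165 (2017).

\bibitem{SS99} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999).

\bibitem{SS01} M. V. Solodov, B. F. Svaiter, A unified framework for some inexact proximal point algorithms, Numer. Funct. Anal. Optim. 22 (2001).

\bibitem{Spa} R. \v{S}palek, A dual polynomial for OR, arXiv:0803.4516 (2008).

\bibitem{TPVZ} K. van Treek, J. F. Pe\~na, J. C. Vera, L. F. Zuluaga, Linear convergence and error bounds for optimization without strong convexity, arXiv:2510.27540 (2025).

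\bibitem{WW} J.-P. Watson, D. L. Woodruff, Progressive hedging innovations for a class of stochastic mixed-integer resource allocation problems, Comput. Manag. Sci. 8 (2011).

\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6 (1968).

\bibitem{ZYS} M. Zhang, L. Yang, J. Sun, A variable-metric inexact progressive hedging algorithm with a lagged stopping criterion for multistage stochastic variational inequalities, arXiv:2611.13547 (2026).

\end{thebibliography}

\end{document}
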